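# Weighted Centers Within a Factor of Two in Every Fixed Euclidean Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the weighted centers problem, also called knapsack center, we are given $n$ points with positive weights and a budget. We must choose some of the points as centers, with total weight within the budget, so as to minimize the largest distance from a point to its nearest center. In general metrics the best possible approximation factor is 3 unless P=NP, whereas the unweighted problem admits a factor of 2. Feder and Greene achieved the factor 3 in fixed dimension, and an edge cover method gives $1+\sqrt3$ for Euclidean distances.

We show that in Euclidean space of any fixed dimension the factor 2 can be achieved in deterministic polynomial time, with no violation of the budget. The same holds for Euclidean point sets of bounded doubling dimension, whatever the ambient dimension. For the $L_q$ metric in fixed dimension we obtain the factor $2(3/2)^{|1-2/q|}$, which is less than 3 whenever $1<q<\infty$. In fixed dimension, an arbitrarily small loss in these factors brings the running time down to $O(n\log n)$.

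## 1. Introduction

Sites for a facility seldom cost the same, and the natural limit on a placement is its total price rather than the number of sites. For the problem of minimizing the largest service distance, this small change in the model has a real effect: in general metrics it moves the approximation threshold from 2 to 3. The purpose of this paper is to show that in Euclidean space of fixed dimension the factor 2 survives the introduction of prices.

Let $\mathbf S$ be a set of $n$ points in a metric space, with weights $w(p)>0$. An *$r$-cover* is a subset of $\mathbf S$ that has a member within distance $r$ of every point of $\mathbf S$. Its weight is the sum of the weights of its members. The *weighted centers problem* is to find, given a budget $W$, an $r$-cover of weight at most $W$ with $r$ as small as possible. An algorithm has *approximation factor* $\alpha$ if it always respects the budget and its radius is at most $\alpha$ times the optimum. Unit weights give the *restricted centers problem*, and a weight larger than $W$ forbids a site.

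For unit weights, González [Go85] and Hochbaum and Shmoys [HS85] achieved the factor 2. For general weights, Hochbaum and Shmoys [HS86] achieved the factor 3, and Chuzhoy et al. [CGH+05] proved that any smaller factor is NP-hard in general metrics. See [CLLW13] for later work under the name *knapsack center*. Feldmann [Fe19] obtained the factor 2 in graphs of small highway dimension, in time exponential in the parameters, which include the number of centers.

The geometric problem was treated by Feder and Greene [FG88]. They achieved the factor 3 in $O(n\log k)$ time, for $k$ centers and any $L_q$ metric in fixed dimension. They also proved that factors below $\sqrt3$ are NP-hard in the Euclidean plane, and reported an improvement to 1.932 by Mentzer. This was the widest of the gaps they left.

The only smaller general Euclidean factor we know of is $1+\sqrt3\approx2.73$. It comes from the algorithm of Nagarajan, Schieber and Shachnai [NSS20] for the suppliers problem, on replacing their minimum edge cover by one of minimum weight. No algorithm that also solves the suppliers problem can do much better, since that problem is NP-hard below $\sqrt7\approx 2.65$ in the plane [FG88].

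Our main result is a deterministic polynomial time algorithm with factor 2 for weighted centers in Euclidean space of any fixed dimension. It uses only two properties of the metric: a packing bound, and the fact that a closed hexagon with sides at most 1 has two opposite vertices at distance at most 2. If the second bound is $\alpha\ge 2$ instead, the approximation factor is $\alpha$. This gives $2(3/2)^{|1-2/q|}$ for the $L_q$ metric in fixed dimension. It also gives 2 for the $L_1$ and $L_\infty$ metrics in the plane, where 2 is the best possible unless P=NP.

The difficulty lies in respecting the budget exactly. The shifting method of Baker [Ba83] and Hochbaum and Maass [HM85] cuts an instance into pieces that are solved separately, but it exceeds the budget by a small fraction. One would like to recover this loss from the savings that a doubled radius allows, but there may be no savings at all.

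We therefore separate two kinds of optimal centers. Near a center of the first kind, doubling the radius saves a constant fraction of its weight. A center of the second kind has a small certificate that no such saving is possible. The hexagon inequality shows that being within the optimal radius is an *equivalence relation* on certified points, so a greedy choice finds a substitute for every center of the second kind. We then apply shifting only to the *changes* in this greedy choice, and the savings at centers of the first kind pay for its error.

We do not break the factor 2, which is a well-known open problem even for unit weights in the Euclidean plane (see [BBC+26]). The constants in our running times are very large.

Section 2 states the two geometric properties. Section 3 introduces certificates and proves the equivalence. Section 4 describes the algorithm, and section 5 bounds the weight of its output. Section 6 gives a faster variant.

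## 2. Packings and Hexagons

We write $|pq|$ for the distance between $p$ and $q$, and $ball(p,R)$ for the set of points of $\mathbf S$ within distance $R$ of $p$. Arithmetic on weights and distances, and comparisons between them, are charged unit time. (For $\alpha=2$ and Euclidean points with rational coordinates and weights, rational arithmetic suffices.)

Let $d\ge1$ be an integer. We say that $\mathbf S$ has *packing dimension at most $d$* if, for all $r>0$ and $R\ge1$, a ball of radius $Rr$ contains at most $(2R+1)^d$ points that are pairwise more than $r$ apart.

By comparing volumes, this holds in every $d$-dimensional normed space. It also holds, with $d=\lceil 2\log_2\lambda\rceil$, if every ball can be covered by $\lambda\ge2$ balls of half the radius. Indeed, the number of points is then at most $\lambda^{\lceil\log_2 2R\rceil}\le(4R)^{\log_2\lambda}$, and $4R\le(2R+1)^2$.

Let $2\le\alpha\le3$. We say that $\mathbf S$ has the *$\alpha$-hexagon property* if, whenever $p_0,\dots,p_5\in\mathbf S$ satisfy $|p_ip_{i+1}|\le r$ for all $i$, some $i$ satisfies $|p_ip_{i+3}|\le\alpha r$. Indices are taken modulo 6. Every metric has the 3-hexagon property.

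The Euclidean case of the next lemma is a classical inequality for the chords of a closed polygon (see [Lu66]). The passage to $L_q$ is a standard use of interpolation.

**Lemma 1** *In any dimension, the $L_q$ metric has the $\alpha_q$-hexagon property, where $\alpha_q=2(3/2)^{|1-2/q|}$. In particular $\alpha_2=2$. In the plane, the $L_1$ and $L_\infty$ metrics have the 2-hexagon property.*

PROOF. Let $e_i=p_{i+1}-p_i$ and $f_i=p_{i+3}-p_i$. Since the $e_i$ sum to zero,

$$f_i=\tfrac12\,(e_i+e_{i+1}+e_{i+2}-e_{i+3}-e_{i+4}-e_{i+5}).$$

The circulant matrix of this linear map has norm 3 on $\ell_1$ and on $\ell_\infty$. Its eigenvalues are $(1+\omega+\omega^2)(1-\omega^3)/2$ with $\omega^6=1$, and these have modulus 0, 1 or 2. Its norm on $\ell_2$ is therefore 2.

By the Riesz–Thorin theorem [BL76], its norm on $\ell_q$ is at most $2^{1-\theta}3^\theta=\alpha_q$, where $\theta=|1-2/q|$. For finite $q$, apply this bound in each coordinate and add. We obtain $\sum_i\|f_i\|_q^q\le\alpha_q^q\sum_i\|e_i\|_q^q\le6(\alpha_qr)^q$, so some $\|f_i\|_q\le\alpha_qr$. For $q=\infty$ we have $\alpha_q=3$ and there is nothing to prove.

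Now consider the $L_\infty$ plane, and suppose that every $\|f_i\|_\infty>2r$. Some coordinate exceeds $2r$ in absolute value in two of $f_0,f_1,f_2$. Since $f_{i+3}=-f_i$, there are indices $i\not\equiv j \pmod 3$ such that this coordinate is above $2r$ in $f_i$ and below $-2r$ in $f_j$. But $i$ and $j$ are at most two steps apart modulo 6, and each step changes $f$ by $\|e_{h+3}-e_h\|_\infty\le2r$. This is a contradiction. The $L_1$ plane is isometric to the $L_\infty$ plane. □

In sections 3 to 5 we assume that $\mathbf S$ has packing dimension at most $d$ and the $\alpha$-hexagon property. Our aim is to find an $\alpha r$-cover that weighs no more than the lightest $r$-cover. We scale distances so that $r=1$.

Two points are *adjacent*, or *neighbors*, if they are within distance 1. Every point is its own neighbor. A set is *independent* if no two distinct members are adjacent. An independent set has at most $(2R+1)^d$ points in any ball of radius $R\ge1$.

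## 3. Certified Points

A certificate describes what a 1-cover looks like near one of its centers when no small exchange can turn it into a much lighter $\alpha$-cover. Put

$$K=100\cdot5^d,\qquad \gamma(a)=w(a)/K .$$

A *certificate* for a point $a$ is a set $\mathbf A$, with $a\in\mathbf A\subseteq ball(a,6)$, that satisfies the following conditions for $\gamma=\gamma(a)$.

(a) The set $\mathbf A$ is independent.

(b) Every point of $ball(a,5)$ is adjacent to a member of $\mathbf A$ or to a point of weight less than $\gamma$.

(c) If $u\in\mathbf A$ and $v$ is a neighbor of $u$, then $w(v)>w(u)-\gamma$.

(d) Let $\mathbf Q\subseteq\mathbf A$ and $\mathbf Q'\subseteq\mathbf S$ satisfy $|\mathbf Q|\le2$, $|\mathbf Q'|\le1$ and $w(\mathbf Q)-w(\mathbf Q')\ge w(a)/2$. Then the exchange of $\mathbf Q$ for $\mathbf Q'$ has a *witness*. This is a point $z$ such that:

- $z$ is adjacent to a member of $\mathbf Q$;
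- every neighbor of $z$ has weight at least $4\gamma$;
- $z$ is at distance greater than $\alpha$ from every member of $(\mathbf A-\mathbf Q)\cup\mathbf Q'$.

A point is *certified* if it has a certificate. By (a), a certificate has at most $13^d$ members. The certified points can therefore be found in polynomial time by trying all sets of this size.

The next lemma is the only place where the hexagon property is used.

**Lemma 2** *If $a$, $b$, $c$ are certified, and $b$ is adjacent to both $a$ and $c$, then $a$ is adjacent to $c$.*

PROOF. Let $\mathbf A,\mathbf B,\mathbf C$ be certificates for $a,b,c$, and suppose that $a$ and $c$ are not adjacent. Scale the weights so that $w(b)=1$. By (c), applied in both directions, $w(a)$ and $w(c)$ lie between 0.99 and 1.02. Let $g$ be the largest of $\gamma(a),\gamma(b),\gamma(c)$. Then $g<0.01$, and each of $4\gamma(a),4\gamma(b),4\gamma(c)$ exceeds $3g$.

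Call a point a *member* if it belongs to one of the three certificates. We use three observations.

(i) *The weights of two adjacent members differ by less than $g$.* This is (c), applied to each of them.

(ii) *A point of weight at most 1.1 is not adjacent to two members of the same certificate that both have weight at least 0.9.* Otherwise (d) applies to the exchange of those two members for the point. A witness would be within distance $2\le\alpha$ of the point, which is impossible.

(iii) *Let $v$ be a witness for one of the certificates, or a member adjacent to such a witness. If $|va|\le5$ then $v$ has a neighbor in $\mathbf A$, and likewise for $b,\mathbf B$ and for $c,\mathbf C$.* Indeed, all neighbors of a witness have weight above $3g$. By (c), all neighbors of a member of weight above $3g$ have weight above $2g$. In either case the second alternative in (b) is excluded.

We now construct three witnesses $x$, $y$ and $z$.

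Let $x$ be a witness in $\mathbf A$ for the exchange of $\{a\}$ for $\emptyset$. Thus $x$ is adjacent to $a$, and is at distance greater than $\alpha$ from every other member of $\mathbf A$.

Any member $v$ adjacent to $x$ is adjacent to $a$. To see this, note that $|va|\le2$, so $v$ has a neighbor in $\mathbf A$ by (iii). That neighbor is within distance 2 of $x$, so it can only be $a$.

Since $|xb|\le2$ and $|xc|\le3$, observation (iii) gives neighbors $b'\in\mathbf B$ and $c'\in\mathbf C$ of $x$. Both are adjacent to $a$, so by (i) their weights lie between 0.98 and 1.03. Since $a$ is also adjacent to $b$, observation (ii) gives $b'=b$. Since $a$ is not adjacent to $c$, we have $c'\ne c$. Thus:

> $x$ is adjacent to $b$ and to $c'$, where $c'\in\mathbf C-\{c\}$ is adjacent to $a$.

By symmetry, let $y$ be a witness in $\mathbf C$ for the exchange of $\{c\}$ for $\emptyset$. Then:

> $y$ is adjacent to $b$ and to $a'$, where $a'\in\mathbf A-\{a\}$ is adjacent to $c$.

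The weight of $a'$ also lies between 0.98 and 1.03. The choice of the two witnesses gives $|xa'|>\alpha$ and $|yc'|>\alpha$.

Next, $w(a)+w(a')-w(b)>w(a)/2$, so there is a witness $z$ in $\mathbf A$ for the exchange of $\{a,a'\}$ for $\{b\}$. In particular $|zb|>\alpha\ge2$. Hence $z$ is adjacent to neither $a$ nor $c$, and so it is adjacent to $a'$.

Since $|zc|\le2$, observation (iii) gives a neighbor $c''\in\mathbf C$ of $z$, and $c''\ne c$. The path $c'',z,a',c,b,a$ shows that $|c''a|\le5$. By (iii) again, $c''$ has a neighbor in $\mathbf A$. That neighbor is within distance 2 of $z$, so it is $a$ or $a'$. In either case $w(c'')>0.9$ by (i).

If $c''$ were adjacent to $a'$, then $a'$ would be adjacent to both $c$ and $c''$, contrary to (ii). So $c''$ is adjacent to $a$. Since $c'$ is also adjacent to $a$, observation (ii) gives $c''=c'$. Therefore $z$ is adjacent to $c'$.

We have found a closed hexagon

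$$x,\ b,\ y,\ a',\ z,\ c'$$

whose sides have length at most 1. Its three pairs of opposite vertices satisfy $|xa'|>\alpha$, $|bz|>\alpha$ and $|yc'|>\alpha$. This contradicts the $\alpha$-hexagon property. □

To *thin* a set of points, we scan it in order of nondecreasing weight and keep each point that is not adjacent to a point already kept. The result is independent, and every point of the original set has a kept neighbor of no greater weight. Let $\mathbf Z$ be the result of thinning the set of certified points.

**Lemma 3** *Every certified point $c$ has exactly one neighbor in $\mathbf Z$, and the weight of that neighbor is at most $w(c)$.*

PROOF. Thinning provides one such neighbor. Two distinct neighbors of $c$ in $\mathbf Z$ would be adjacent by Lemma 2, but $\mathbf Z$ is independent. □

## 4. Approximating the Radius

The set $\mathbf Z$ need not cover $\mathbf S$, and it may contain points that are not worth their weight. We correct it separately in each cell of a partition of $\mathbf S$. The partitions are obtained by the usual method of carving out balls around the points of a net (compare [GKL03]). Put

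$$L=8K\cdot675^d,\qquad \rho=27L,\qquad m=3\cdot13^d(4\rho+1)^d .$$

Choose a maximal sequence $o_1,o_2,\dots$ of points that are pairwise more than $\rho$ apart. For $0\le j<L$, let $r_j=\rho+27j$. The partition $\Pi_j$ assigns each point to the first $o_i$ within distance $r_j$ of it. A *cell* is a nonempty set of all the points assigned to one $o_i$.

A point $p$ is *deep* in $\Pi_j$ if $ball(p,13)$ lies in a single cell. It is *interior* if $ball(p,3)$ lies in a single cell.

**Lemma 4** *For every point $p$ and every $j$, the set $ball(p,13)$ meets at most $5^d$ cells of $\Pi_j$. Moreover, $p$ is deep for all but at most $5^d$ values of $j$.*

PROOF. If the cell of $o_i$ meets $ball(p,13)$, then $|po_i|\le r_j+13<2\rho$. By the packing bound, at most $5^d$ of the $o_i$ lie within $2\rho$ of $p$. This proves the first claim.

Suppose that $p$ is not deep, and let $o_i$ be the first point whose cell meets $ball(p,13)$. Then $ball(o_i,r_j)$ meets $ball(p,13)$ without containing it, so $|po_i|$ differs from $r_j$ by at most 13. The $r_j$ are spaced 27 apart, so each of the at most $5^d$ possible points $o_i$ accounts for at most one value of $j$. □

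A *correction* for a cell $\mathbf P$ is a pair of sets $(\mathbf X,\mathbf U)$, the points to be dropped and added, such that:

1. $\mathbf X\subseteq\mathbf Z$, and $ball(z,3)\subseteq\mathbf P$ for every $z\in\mathbf X$;
2. $\mathbf U$ consists of at most $m$ points, each within distance 3 of $\mathbf P$;
3. every point of $\mathbf P$ is within distance $\alpha$ of $(\mathbf Z-\mathbf X)\cup\mathbf U$.

Its *cost* is $w(\mathbf U)-w(\mathbf X)$, which may be negative.

**Weighted Centers Algorithm**

> find the certified points, and thin them to obtain $\mathbf Z$;
> **for** $j=0,\dots,L-1$ **do**
>   find a correction $(\mathbf X_{\mathbf P},\mathbf U_{\mathbf P})$ of least cost for each cell $\mathbf P$ of $\Pi_j$;
>   $\mathbf O_j\leftarrow\big(\mathbf Z-\bigcup_{\mathbf P}\mathbf X_{\mathbf P}\big)\cup\bigcup_{\mathbf P}\mathbf U_{\mathbf P}$;
> **endloop**;
> return the lightest $\mathbf O_j$.

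**Lemma 5** *For fixed $d$, the algorithm runs in polynomial time, and every $\mathbf O_j$ is an $\alpha$-cover.*

PROOF. A cell lies in a ball of radius $2\rho$, so its independent subsets have at most $(4\rho+1)^d\le m$ points. A correction therefore exists: take $\mathbf X$ empty and $\mathbf U$ a maximal independent subset of the cell. There are $O(1)$ choices for $\mathbf X$ and $O(n^m)$ choices for $\mathbf U$, and we try them all.

Let $x$ be a point of a cell $\mathbf P$. It is within distance $\alpha$ of a point of $\mathbf U_{\mathbf P}$, or of a point $z\in\mathbf Z-\mathbf X_{\mathbf P}$. In the second case $ball(z,3)$ contains $x$, so no other cell can drop $z$. □

## 5. Paying for the Boundaries

Fix a lightest 1-cover $\mathbf D$. We show that some $\mathbf O_j$ has weight at most $w(\mathbf D)$. The sets constructed in this section are used only in the analysis.

For $c\in\mathbf D$, let

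$$\mathbf A_c=\{u\in\mathbf D\cap ball(c,6)\mid w(u)\ge\gamma(c)\}.$$

Call $c$ *stable* if $\mathbf A_c$ is a certificate for $c$, and *unstable* otherwise. Every stable center is certified. Near an unstable center, the larger radius allows a saving.

**Lemma 6** *For every unstable center $c$ there are sets $\mathbf F_c\subseteq\mathbf D\cap ball(c,6)$ and $\mathbf H_c\subseteq ball(c,10)$ such that $|\mathbf H_c|\le2\cdot13^d$, every neighbor of a member of $\mathbf F_c$ is within distance $\alpha$ of $\mathbf H_c$, and*

$$w(\mathbf H_c)\le w(\mathbf F_c)-\gamma(c).$$

PROOF. Write $\mathbf A=\mathbf A_c$ and $\gamma=\gamma(c)$. Condition (b) holds because $\mathbf D$ is a 1-cover, so one of the other three conditions fails.

If (a) fails for distinct adjacent members $u$ and $u'$, take $\mathbf F_c=\{u,u'\}$ and $\mathbf H_c=\{u'\}$. The saving is $w(u)\ge\gamma$.

If (c) fails for a member $u$ and its neighbor $v$, take $\mathbf F_c=\{u\}$ and $\mathbf H_c=\{v\}$. In both of these cases, the neighbors of $\mathbf F_c$ are within distance 2 of $\mathbf H_c$.

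In the remaining case $|\mathbf A|\le13^d$, and some exchange of $\mathbf Q$ for $\mathbf Q'$ as in (d) has no witness. If $\mathbf Q'$ is a point at distance greater than 4 from $\mathbf Q$, then it is at distance greater than $\alpha$ from every neighbor of $\mathbf Q$, and we may replace it by $\emptyset$. So we may assume $\mathbf Q'\subseteq ball(c,10)$.

Consider the points of weight less than $4\gamma$ that lie within distance 2 of $\mathbf Q$, and let $\mathbf M$ be a maximal independent set among them. Then $|\mathbf M|\le2\cdot5^d$. Take

$$\mathbf F_c=\mathbf A,\qquad \mathbf H_c=(\mathbf A-\mathbf Q)\cup\mathbf Q'\cup\mathbf M .$$

Let $z$ be a neighbor of a member of $\mathbf Q$. Since $z$ is not a witness, either it is within distance $\alpha$ of $(\mathbf A-\mathbf Q)\cup\mathbf Q'$, or it has a neighbor of weight less than $4\gamma$. That neighbor is adjacent to a member of $\mathbf M$, which puts $z$ within distance 2 of $\mathbf M$. The neighbors of $\mathbf A-\mathbf Q$ are covered by $\mathbf A-\mathbf Q$ itself.

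Finally, $|\mathbf H_c|\le13^d+1+2\cdot5^d\le2\cdot13^d$, and the saving is at least $w(c)/2-8\cdot5^d\gamma=42\cdot5^d\gamma\ge\gamma$. □

To make these savings independent of one another, scan the unstable centers in order of nonincreasing weight. Keep each one that is at distance greater than 12 from all those already kept, and call the resulting set $\mathbf I$. The sets $\mathbf F_s$ with $s\in\mathbf I$ are disjoint. Every unstable center is within distance 12 of a member of $\mathbf I$ of at least the same weight.

Let $\mathbf V$ be the result of thinning the set of unstable centers. We give each $c\in\mathbf D$ a *substitute*, a neighbor of no greater weight:

- if $c$ is stable, the substitute is its unique neighbor in $\mathbf Z$, given by Lemma 3;
- if $c$ is unstable, the substitute is a neighbor in $\mathbf V$ of no greater weight.

The *exceptional set* $\mathbf E$ consists of $\mathbf V$, together with the points of $\mathbf Z$ that are adjacent to an unstable center.

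**Lemma 7** *The exceptional set satisfies $w(\mathbf E)\le4\cdot27^d\,w(\mathbf I)$.*

PROOF. Every $e\in\mathbf E$ is adjacent to an unstable center $c$ with $w(e)\le2w(c)$. For $e\in\mathbf V$ we take $c=e$. For $e\in\mathbf Z$, condition (c) in a certificate for $e$ gives $w(c)>(1-1/K)\,w(e)$.

Hence $e$ is within distance 13 of some $s\in\mathbf I$ with $w(e)\le2w(s)$. Since $\mathbf V$ and $\mathbf Z$ are both independent, $ball(s,13)$ contains at most $2\cdot27^d$ points of $\mathbf E$. □

The next lemma shows that the cell boundaries are charged only for exceptional points. In particular, there is no charge proportional to the weight of the stable centers.

**Lemma 8** *Let $\mathbf I_j$ be the set of members of $\mathbf I$ that are deep in $\Pi_j$, and let $\mathbf E_j$ be the set of members of $\mathbf E$ that are not. Then*

$$w(\mathbf O_j)\le w(\mathbf D)-w(\mathbf I_j)/K+5^d\,w(\mathbf E_j).$$

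PROOF. Form a set $\mathbf T$ from $\mathbf D$ as follows. Replace $\mathbf F_s$ by $\mathbf H_s$ for each $s\in\mathbf I_j$, and replace every other center by its substitute. By Lemma 6, and because $\alpha\ge2$, the set $\mathbf T$ is an $\alpha$-cover. Since the $\mathbf F_s$ are disjoint,

$$w(\mathbf T)\le w(\mathbf D)-w(\mathbf I_j)/K. \tag{1}$$

We claim that a point $p$ which lies in exactly one of $\mathbf T$ and $\mathbf Z$ is either interior or exceptional. Note first that every point within distance 10 of a member of $\mathbf I_j$ is interior.

Suppose that $p\in\mathbf T-\mathbf Z$. Then either $p$ belongs to some $\mathbf H_s$ with $s\in\mathbf I_j$, and is interior, or it belongs to $\mathbf V$, and is exceptional.

Suppose that $p\in\mathbf Z-\mathbf T$, and let $c\in\mathbf D$ be a neighbor of $p$. If $c$ is unstable, then $p$ is exceptional. If $c$ is stable, then by the uniqueness in Lemma 3, $p$ is the substitute of $c$. Since $p\notin\mathbf T$, the center $c$ must lie in $\mathbf F_s$ for some $s\in\mathbf I_j$. Then $|ps|\le7$, and $p$ is interior. This proves the claim.

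We now use $\mathbf T$ to exhibit a correction for each cell $\mathbf P$. Let $\mathbf X$ consist of the points $z\in\mathbf Z-\mathbf T$ with $ball(z,3)\subseteq\mathbf P$. Let $\mathbf U$ consist of the points of $\mathbf T-\mathbf Z$ within distance 3 of $\mathbf P$. Every point of $\mathbf T$ within distance $\alpha$ of $\mathbf P$ lies in $(\mathbf Z-\mathbf X)\cup\mathbf U$, so the cell is covered.

To bound $|\mathbf U|$, recall that $\mathbf P\subseteq ball(o_i,2\rho-27)$ for some $i$. Each point of $\mathbf U$ belongs to $\mathbf V\cap ball(o_i,2\rho)$, or to a set $\mathbf H_s$ with $s\in\mathbf I\cap ball(o_i,2\rho)$. Both $\mathbf V$ and $\mathbf I$ are independent, so $|\mathbf U|\le(1+2\cdot13^d)(4\rho+1)^d\le m$. Thus $(\mathbf X,\mathbf U)$ is a correction.

Add the costs of these corrections over all cells. An interior point of $\mathbf T-\mathbf Z$ is added exactly once, and an interior point of $\mathbf Z-\mathbf T$ is dropped exactly once. By the claim, the remaining points of these two sets belong to $\mathbf E_j$. Those in $\mathbf T-\mathbf Z$ are added at most $5^d$ times each, by Lemma 4, and those in $\mathbf Z-\mathbf T$ are not dropped. The total cost is therefore at most $w(\mathbf T)-w(\mathbf Z)+5^dw(\mathbf E_j)$.

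The corrections chosen by the algorithm cost no more than these, and the sets they drop are disjoint subsets of $\mathbf Z$. Hence $w(\mathbf O_j)\le w(\mathbf T)+5^dw(\mathbf E_j)$, and the lemma follows from (1). □

**Theorem 1** *Fix $d\ge1$ and $2\le\alpha\le3$. In metric spaces that have packing dimension at most $d$ and the $\alpha$-hexagon property, the weighted centers problem can be solved with approximation factor $\alpha$ in deterministic polynomial time.*

PROOF. Average the bound of Lemma 8 over the $L$ values of $j$. By Lemma 4, the average of $w(\mathbf I_j)$ is at least $(1-5^d/L)\,w(\mathbf I)\ge w(\mathbf I)/2$. By Lemmas 4 and 7, the average of $5^dw(\mathbf E_j)$ is at most

$$\frac{25^d}{L}\,w(\mathbf E)\le\frac{4\cdot675^d}{L}\,w(\mathbf I)=\frac{w(\mathbf I)}{2K}.$$

The average of $w(\mathbf O_j)$ is therefore at most $w(\mathbf D)$. Together with Lemma 5, this shows that for any $r>0$ the algorithm finds an $\alpha r$-cover that weighs no more than the lightest $r$-cover.

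The optimal radius $r^*$ is zero if $w(\mathbf S)\le W$. Otherwise, for a feasible instance, it is one of the distances between points of $\mathbf S$. Run the algorithm for each of these distances $r$, and return the output for the smallest $r$ at which the budget is met. The budget is met at $r=r^*$, so the radius obtained is at most $\alpha r^*$. □

Combining Theorem 1 with section 2, we obtain:

**Theorem 2** *The weighted centers problem can be solved in deterministic polynomial time with the following approximation factors:*

1. *a factor of 2 in Euclidean space of any fixed dimension, and for Euclidean point sets of bounded doubling dimension in any ambient dimension;*
2. *a factor of $2(3/2)^{|1-2/q|}$ under the $L_q$ metric in any fixed dimension;*
3. *a factor of 2 under the $L_1$ and $L_\infty$ metrics in the plane.*

In the third case every factor below 2 is NP-hard, even with unit weights [FG88, section 7]. The factor in Theorem 1 therefore cannot be lowered for $\alpha=2$ and $d\ge2$ unless P=NP.

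## 6. Extensions

Apart from its greedy scans, the algorithm examines only neighborhoods of bounded radius. It becomes fast once these neighborhoods contain a bounded number of points, and this can be arranged by rounding to a grid.

**Theorem 3** *Fix the dimension $d$, the metric $L_q$, and $\epsilon>0$, and let $\alpha$ be a factor given by Theorem 2 for this space. On a real RAM with the floor function, the weighted centers problem can be solved with approximation factor $\alpha+\epsilon$ in $O(n\log n)$ time.*

PROOF. The factor 3 algorithm of [FG88, section 7] gives a value $r_0$ with $r^*\le r_0\le3r^*$ in $O(n\log n)$ time. We may assume that $r_0>0$. Fix a small $\delta>0$, and consider the $O(1)$ values $r=r_0(1+\delta)^{-i}$ in $[r_0/3,r_0]$. One of them satisfies $r^*\le r\le(1+\delta)r^*$.

For each such $r$, impose a grid whose cubes have diameter at most $\delta r$ and side length proportional to $r$. Let $\mathbf S'$ contain one lightest point from each occupied cube. If $r\ge r^*$, then replacing each optimal center by the representative of its cube gives a $(1+\delta)r$-cover of $\mathbf S'$ within the budget.

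Run the algorithm of section 4 on $\mathbf S'$, with $(1+\delta)r$ as the unit of distance. Its output covers $\mathbf S$ with radius $(\alpha(1+\delta)+\delta)r$, and it meets the budget whenever $r\ge r^*$. Return the output for the smallest $r$ at which the budget is met. The approximation factor is $\alpha+O(\delta)$, which is at most $\alpha+\epsilon$ for a suitable $\delta$.

A ball of bounded radius contains $O(1)$ points of $\mathbf S'$. After the occupied cubes have been sorted, these points can be listed in $O(\log n)$ time. In condition (d) it suffices to test the empty set $\mathbf Q'$ and the single points within distance 4 of $\mathbf Q$, since a witness for the empty set serves for every more distant point. Each test for a certificate, each step of a greedy scan, and each search for a correction thus involves $O(1)$ points. The total time is $O(n\log n)$. □

## 7. Conclusion

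In Euclidean space of fixed dimension, the weighted centers problem can be approximated within the factor 2 of the classical unweighted algorithms, although in general metrics weights raise the threshold to 3. Where doubling the radius saves weight, the savings pay for cutting the instance into pieces. Where it saves nothing, the possible centers fall into classes of mutually adjacent points, and a greedy choice suffices.

Two gaps remain. For Euclidean distances the hardness bound quoted in section 1 is 1.932, so we have not shown that the factor 2 is optimal. For the $L_1$ and $L_\infty$ metrics in higher fixed dimensions, our bound is still 3. The obstacle is a metric 6-cycle with equal weights: each of its vertices is certified for $\alpha=2$, yet adjacency is not transitive. It would be interesting to know whether the factor 2 can be reached in every metric of bounded doubling dimension.

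## References

[Ba83] B.S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," Proc. 24th IEEE FOCS (1983), pp. 265–273.

[BBC+26] L. Blank, K. Bringmann, P. Chalermsook, Karthik C. S., B. Kolbe, H. Le and G. van Wordragen, "Fine-grained complexity of continuous Euclidean k-center," arXiv:2603.28265 (2026).

[BL76] J. Bergh and J. Löfström, "Interpolation spaces: an introduction," Springer-Verlag, Berlin (1976).

[CGH+05] J. Chuzhoy, S. Guha, E. Halperin, S. Khanna, G. Kortsarz, R. Krauthgamer and J. Naor, "Asymmetric k-center is log* n-hard to approximate," JACM, Vol. 52, No. 4 (2005), pp. 538–551.

[CLLW13] D.Z. Chen, J. Li, H. Liang and H. Wang, "Matroid and knapsack center problems," arXiv:1301.0745 (2013).

[Fe19] A.E. Feldmann, "Fixed-parameter approximations for k-center problems in low highway dimension graphs," Algorithmica 81 (2019); arXiv:1605.02530.

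[FG88] T. Feder and D.H. Greene, "Optimal algorithms for approximate clustering," Proc. 20th ACM STOC (1988), pp. 434–444.

[GKL03] A. Gupta, R. Krauthgamer and J.R. Lee, "Bounded geometries, fractals, and low-distortion embeddings," Proc. 44th IEEE FOCS (2003), pp. 534–543.

[Go85] T.F. González, "Clustering to minimize the maximum intercluster distance," Theoretical Computer Science 38 (1985), pp. 293–306.

[HM85] D.S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," JACM, Vol. 32, No. 1 (1985), pp. 130–136.

[HS85] D.S. Hochbaum and D.B. Shmoys, "A best possible heuristic for the k-center problem," Mathematics of Operations Research, Vol. 10, No. 2 (1985), pp. 180–184.

[HS86] D.S. Hochbaum and D.B. Shmoys, "A unified approach to approximation algorithms for bottleneck problems," JACM, Vol. 33, No. 3 (1986), pp. 533–550.

[Lu66] G. Lükő, "On the mean length of the chords of a closed curve," Israel J. Math. 4 (1966), pp. 23–32.

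[NSS20] V. Nagarajan, B. Schieber and H. Shachnai, "The Euclidean k-supplier problem," Mathematics of Operations Research, Vol. 45, No. 1 (2020), pp. 1–14.
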